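# Sparse Regression with Markovian Inputs: The Exact Recovery Threshold and the Effect of Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $l_1$-minimization with a $k\times n$ matrix filled, row by row, with averages of $l$ consecutive values of a bounded centered function of a stationary geometrically ergodic Markov chain. For fixed $l$ and $\log n\ll s\ll n$, recovery of all $s$-sparse vectors has a sharp threshold at $k=(2/\gamma)s\log(n/s)$, where $\gamma$ is given by a variational formula in the autocorrelation of the averages. The constant $2/\gamma$ is at least $2e$, and it is infinite exactly when the spectral density has a zero. If the asymptotic variance is positive, it equals $2e$ for all $l$ beyond an explicit finite value. Without averaging it can be arbitrarily large, even for two-state chains.**

***Index Terms*— Input design, Sparse Regression, Compressive Sensing, Markov chains, Phase transitions.**

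## I. INTRODUCTION

We consider the recovery of a sparse regression vector from inputs generated by a Markov chain. Borkar, Dwaracherla and Sahasrabudhe [1] proposed averaging the inputs in batches of length $l$ and using the averages as a $k\times n$ measurement matrix. Their main result (Theorem 3.9 of [1]) states that $k\ge C_1s\log(en/s)+C_2\log(2/\epsilon)$ rows suffice to recover every $s$-sparse vector with probability $1-\epsilon$. The constants are unspecified, and the concentration inequality behind the theorem assumes isotropic rows. Their simulations suggest that averaging helps for dependent inputs, but a bound of this form cannot measure the gain.

In [2], [3], [4], [5], restricted isometry or restricted eigenvalue conditions are proved for various dependent designs, again up to constants. Precise thresholds for correlated Gaussian designs are studied in [6], [7], [8], [9], for independent rows and a single signal. For simultaneous recovery of all sparse vectors, Donoho and Tanner [10] showed that $(2e+o(1))s\log(n/k)$ rows suffice when the entries are i.i.d. Gaussian and $k/n\to0$. We know of no earlier determination of this constant for correlated entries.

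Our main contribution is the exact value of $C_1$, with a matching converse, for every bounded centered geometrically ergodic input and every fixed $l$, in the range $\log n\ll s\ll n$. Isotropy is not assumed. We also characterize the inputs for which the value is $2e$, and show that a finite amount of averaging attains it whenever the asymptotic variance is positive.

Several ingredients have antecedents. Our formula has an entropy constraint for every subset of indices. Such constraints occur in the multivariate covering lemma [11], in the nonhierarchical random energy model [12], and in the work of Dong, Jiang, Pham and Yao [13] on principal minors of fixed order for i.i.d. entries. The numbers $Q_m$ below are relatives of the compatibility constant [14]. Bounding a support through optimality conditions is standard for the Lasso [15]. Lemma 3.9 adapts the polytope inclusions of [16], [17] to dependent columns.

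## II. BASIC SET-UP

Let $(V_t)$ be a stationary, irreducible, aperiodic, geometrically ergodic Markov chain on a standard Borel space. Let $f$ be a bounded function with $Ef(V_0)=0$. Fix $l\ge1$, assume that $v_l=\operatorname{Var}\sum_{t=1}^lf(V_t)$ is positive, and put
$$\xi_j=v_l^{-1/2}\sum_{t=(j-1)l+1}^{jl}f(V_t),\qquad X_{ij}=\xi_{(i-1)n+j}\quad(i\in[k],\ j\in[n]).$$
Up to a scalar, $X$ is the averaged matrix $\bar X$ of [1]. A vector $v$ is *recovered* if it is the unique solution of
$$\text{minimize }\|z\|_1\quad\text{subject to }Xz=Xv .$$
Let $s^*$ be the largest $s$ for which every $s$-sparse vector is recovered. Write $D_S(z)=\|z_S\|_1-\|z_{S^c}\|_1$. By the null space property [18, Theorem 4.5], $s^*\ge s$ if and only if $D_S(z)<0$ for all $|S|\le s$ and all nonzero $z\in\ker X$.

Let $r(j)=E\xi_0\xi_j$, and let $\lambda$ be the minimum of the spectral density $\hat r(\omega)=\sum_jr(j)e^{ij\omega}$. Write $\xi\cdot u=\sum_j u_j\xi_j$ and $\|u\|_r^2=\operatorname{Var}(\xi\cdot u)$. This variance is positive for every finitely supported $u\neq0$. Let $R\ge1$ bound $|\xi_j|$.

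Throughout, $\|\cdot\|$ is the $l_2$ norm, and $c,K$ are positive constants independent of $n$ that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. We use three known facts.

**(F1)** [19, Theorem 2] If $F(\xi_1,\dots,\xi_N)$ is $a_j$-Lipschitz in its $j$th argument, then $P(|F-EF|>x)\le2\exp(-cx^2/\sum a_j^2)$. In particular $\xi\cdot u$ is subgaussian with parameter $K\|u\|$.

**(F2)** [20, Theorem 3.7] The $\beta$-mixing coefficients satisfy $\beta(b)\le Ke^{-cb}$. Hence $p$ stretches of $\xi$ separated by gaps of at least $b$ are within $p\beta(b)$, in total variation, of being independent. Also $r$ decays exponentially, and $\lambda\|u\|^2\le\|u\|_r^2\le K\|u\|^2$.

**(F3)** [21, Theorem 2.2(c)] If $\|u_n\|$ is bounded, $\|u_n\|_\infty\to0$ and $\|u_n\|_r\to\sigma$, then $\xi\cdot u_n$ converges in law to $N(0,\sigma^2)$. The joint version follows by the Cramér–Wold device.

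## III. COMPRESSIVE SENSING APPROACH

### A. Main result

For $m\ge1$, let
$$Q_m=\sup\big\{D_S(u)_+^2/\|u\|_r^2:\ u\ne0\text{ finitely supported},\ |S|\le m\big\}.$$
The triangle inequality gives $Q_1=1$, random signs give $Q_m\ge m$, and Cauchy–Schwarz gives $Q_m\le m/\lambda$. Put $h(x)=x-1-\log x$. For a positive definite matrix $C$, put $H(C)=\operatorname{tr}h(C)$, and let $C_B$ denote its principal submatrix on $B$.

**Definition 3.1:** If $\lambda=0$, set $\gamma=0$. Otherwise, $\gamma$ is the infimum of $\sum_{m\in M}m\nu_m$ over finite sets $M$ of positive integers, weights $\nu_m>0$, and positive definite matrices $C$ indexed by $M$, subject to
$$H(C_B)\le\nu(B):=\sum_{m\in B}\nu_m\quad\text{for all }B\subseteq M,\tag{1}$$
$$d^TC^{-1}d\ge1,\quad\text{where }d_m=\sqrt{\nu_mQ_m}.\tag{2}$$

The choice $M=\{1\}$, $\nu_1=C=1/e$ shows that $\gamma\le1/e$. Proposition 4.1 shows that $\gamma>0$ when $\lambda>0$.

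**Theorem 3.2:** In the setting of Section II, suppose that $k/n\to0$ and $k/\log^2n\to\infty$. Then
$$\frac{2\log(n/k)}{k}\,s^*\longrightarrow\gamma\quad\text{in probability}.$$
In particular, let $s/n\to0$, $s/\log n\to\infty$ and $k=\lceil C_1s\log(n/s)\rceil$. If $C_1>2/\gamma$, then w.h.p. every $s$-sparse vector is recovered. If $C_1<2/\gamma$, then w.h.p. some $s$-sparse vector is not recovered.

The second statement follows from the first, because then $\log(n/k)\sim\log(n/s)$ and $k\gg\log^2n$. The first is the combination of Propositions 3.8 and 3.11.

*Remark:* A worst-case support consists of well separated clusters, and $\nu_m$ counts those containing $m$ support points. The freedom to place these clusters pays for an atypical sample covariance $C$, at the price (1). Condition (2) says that $C$ is atypical enough to defeat recovery.

### B. Decoupling and a first estimate

Put
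$$L=\log(n/k),\qquad s_0=k/(2L),$$
so that $L\to\infty$ and $s_0\gg\log n$. Choose integers $g\to\infty$ with $g\le L$ and $g^5\log n=o(s_0)$, and let $b=\lceil g^3\log n\rceil$.

Call $E\subseteq[n]$ *thin* if it contains $1$ and $n$, has at most $s_0$ elements, and is a union of at most $g^2$ intervals. Let $E'$ be the set of columns at distance more than $b$ from $E$. By (F2), up to an error $3kn\beta(b)$ in total variation,
$$\text{the rows of }X_{E'}\text{ are i.i.d. and independent of }X_E.\tag{3}$$
There are at most $n^{2g^2}=e^{o(k)}$ thin sets, and the sum of all these errors tends to zero.

The *clusters* of a set $J$ are obtained by joining points at distance at most $g$. Their number is denoted by $N(J)$.

**Lemma 3.3:** Let $\lambda>0$. For any $k,n$ and $1\le m\le n$ with $m\log(en/m)\le ck$, with probability at least $1-Ke^{-ck}$ all $z$ satisfy
$$\|Xz\|\le K\sqrt k\Big(\|z\|+\frac{\|z\|_1}{\sqrt m}\Big),\qquad\|Xz\|_1\ge k\Big(c\|z\|-K\frac{\|z\|_1}{\sqrt m}\Big).$$

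*Proof:* For unit vectors $y,z$, the variable $\langle y,Xz\rangle$ is subgaussian by (F1). A union bound over $1/4$-nets gives $\|Xz\|\le K\sqrt k\|z\|$ for all $m$-sparse $z$.

For unit $z$, Hölder's inequality and the second and fourth moments give $E|\xi\cdot z|\ge c_0>0$. By (F1), $\|Xz\|_1\ge c_0k/2$ except with probability $2e^{-c_1k}$. Nets of mesh $c_0/(4K)$ then give $\|Xz\|_1\ge c_0k\|z\|/4$ for all $m$-sparse $z$.

Finally, split a general $z$ into blocks of size $m$ in order of decreasing modulus. The $l_2$ norms of the blocks after the first sum to at most $\|z\|_1/\sqrt m$. ■

*Remark:* Taking $m$ a large multiple of $s$ yields the non-asymptotic bound of [1], with constants independent of $n$, under the hypothesis $\lambda>0$. Below we take $m=\lfloor c's_0\rfloor$ with $c'$ small.

### C. Recovery below the threshold

In this subsection $\lambda>0$. Fix $\varepsilon\in(0,1)$ and set
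$$\tau=2/\varepsilon,\qquad\Lambda=(1+\varepsilon)k/\sqrt{s_0},\qquad\psi(x)=\max(-\tau,\min(x,\tau)).$$
The function $\psi$ acts on vectors coordinatewise.

**Lemma 3.4:** Suppose $D_S(z)\ge0$ for some nonzero $z\in\ker X$. For each $T>0$ there is a vector $u$ such that $y=\psi(Xu)$ satisfies
$$\|X^Ty\|_\infty\le\Lambda,\qquad u_j(X^Ty)_j=-\Lambda|u_j|\quad(j\notin S),\tag{4}$$
$$\max\big(\|y\|^2/k,\ \|u\|_1/(T\sqrt{s_0})\big)=1.\tag{5}$$

*Proof:* Normalize $\|z_S\|_1=1$ and let $\Psi(x)=\int_0^x\psi$. For $\delta>0$ and $\omega\ge0$, let $u(\omega)$ minimize
$$\sum_i\Psi((Xu)_i)+\delta^3\|u\|^2+\Lambda\big(\|u_{S^c}\|_1-\omega\langle\operatorname{sign}z_S,u_S\rangle\big).$$
Strong convexity makes $u(\omega)$ continuous in $\omega$, and $u(0)=0$. At $\omega=1+\delta$, testing multiples of $z$ shows that the minimum is at most $-\Lambda^2/(16\delta)$. Hence $\|u(1+\delta)\|_1\to\infty$ as $\delta\to0$.

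For small $\delta$, therefore, (5) holds at some $\omega\le1+\delta$. These points are bounded. Letting $\delta\to0$ along a subsequence in their optimality conditions gives (4). ■

**Lemma 3.5:** There is a constant $\kappa$ such that, w.h.p., for every $y$ with $\|y\|^2\le k$ and $\|y\|_\infty\le\tau$, at most $\kappa s_0$ entries of $X^Ty$ have modulus at least $\Lambda$.

*Proof:* Choose $q$ with $\sum_{j\ne0}|r(qj)|\le\varepsilon$. Let $a\ge1$, $N=\lceil as_0\rceil$ and $\kappa=2qa$. If $y$ violates the claim, then $N$ of the offending columns lie in $\{1,n\}'$ and in one residue class modulo $q$. Let $v$ have entries $\operatorname{sign}(X^Ty)_j/\sqrt{s_0}$ on these columns and vanish elsewhere. Then
$$\langle y,Xv\rangle\ge(1+\varepsilon)ak,\qquad\|v\|_r^2\le(1+\varepsilon)a+o(1).$$
Lemma 3.3 gives $\|Xv\|_1\le Kak$ with $K$ independent of $a$. Round $y$ towards zero to multiples of $\eta=\varepsilon/(4K)$. The result $\tilde y$ satisfies $\langle\tilde y,Xv\rangle\ge(1+3\varepsilon/4)ak$.

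Fix $\tilde y$ and $v$, and work under (3). By (F3) and the uniform integrability supplied by (F1),
$$Ee^{\langle\tilde y,Xv\rangle}\le e^{(1+\varepsilon)ak/2+o(k)}.$$
So the preceding event has probability at most $e^{-(1/2+\varepsilon/4)ak+o(k)}$. There are at most $(2en/N)^N=e^{ak/2+o(k)}$ choices of $v$ and $(2\tau/\eta+1)^k$ choices of $\tilde y$. A union bound completes the proof for large $a$. ■

**Lemma 3.6:** Fix $\kappa\ge1$, $\delta>0$ and a bounded Lipschitz function $\phi$ on $\mathbb R^{1+q}$. W.h.p. the following holds for every thin $E$ and every $J\subseteq E'$ with $|J|\le\kappa s_0$. If $z$ is supported in $E$, the vectors $w_1,\dots,w_q$ are supported in $J$, and all have $l_1$ norm at most $\kappa\sqrt{s_0}$, then
$$\frac1k\sum_i\Big[\phi\big((Xz)_i,(Xw_1)_i,\dots,(Xw_q)_i\big)-\hat\phi((Xz)_i)\Big]\le\frac{N(J)}{2s_0}+\delta,$$
where $\hat\phi(x)=\log E\exp\phi(x,\xi\cdot w_1,\dots,\xi\cdot w_q)$.

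*Proof:* Round all entries towards zero to multiples of $1/(L\sqrt{s_0})$. By Lemma 3.3, this changes the left side by $o(1)$ uniformly. Given $E$ and $J$, there are $e^{O(s_0\log L)}=e^{o(k)}$ rounded tuples.

A set $J$ with $N$ clusters is determined by their left endpoints and the gaps inside them. The number of such sets is therefore at most
$$\binom nN(g+1)^{\kappa s_0+1}\le e^{NL+o(k)}.$$
Fix $E$, $J$ and a rounded tuple. Under (3), conditionally on $X_E$, the exponential of the sum over $i$ has mean one. By Markov's inequality, the bound with $\delta/2$ in place of $\delta$ fails with probability at most $e^{-NL-\delta k/2}$. Now take a union bound, paying the error in (3) once for each $E$. ■

**Lemma 3.7:** Let $\nu_m,d_m>0$ for $m\in M$, and put $F(C)=d^TC^{-1}d$. If some $C$ satisfies (1) and $H(C)-\log F(C)\le\nu(M)$, then some $C'$ satisfies (1) and $F(C')\ge1$.

*Proof:* The matrices satisfying (1) form a compact set. Let $C$ minimize $H-\log F$ on it, and suppose $F(C)<1$. Then $H(C)<\nu(M)$.

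Call $B$ tight if equality holds in (1). By the Hadamard–Fischer inequality, $B\mapsto H(C_B)$ is supermodular, so a union of tight sets is tight. Since $M$ is not tight, some $m$ lies in no tight set.

All small symmetric perturbations of the $m$th row and column therefore preserve (1). Hence the $m$th row of the gradient
$$G=I-C^{-1}+C^{-1}dd^TC^{-1}/F(C)$$
vanishes. But $Gd=d$ and $d_m>0$, a contradiction. ■

**Proposition 3.8:** If $0<\gamma'<\gamma$, then w.h.p. $s^*\ge\lfloor\gamma's_0\rfloor$.

*Proof:* Choose $\varepsilon$ with $(1+\varepsilon)^5(\gamma'+\varepsilon)<\gamma$, and let $T=2/\sqrt\lambda$. Choose $m_0$ such that $Q_m/m\le(1+\varepsilon)Q_{m_0}/m_0$ for all $m$.

In each dimension, fix a countable family of bounded Lipschitz functions such that every bounded continuous function is a bounded pointwise limit of its members. By a diagonal argument, there are events of probability tending to one on which Lemmas 3.3 and 3.5 hold and each instance of Lemma 3.6, with $\phi$ in these families and $\kappa,1/\delta$ integers, holds for large $n$.

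If the proposition is false, then along a subsequence these events contain matrices $X$ for which the null space property fails at some $S$ with $|S|\le\gamma's_0$. Fix such matrices and take $u,y$ from Lemma 3.4. We pass to further subsequences without comment.

*1) Decomposition of $u$.* By (4) and Lemma 3.5, $u$ has $O(s_0)$ nonzero entries, and
$$\|y\|^2\le\langle y,Xu\rangle\le\Lambda D_S(u).\tag{6}$$
Since $|x|\le1+x\psi(x)$, we have $\|Xu\|_1=O(k)$. Lemma 3.3 then gives $\|u\|=O(1)$.

The set $E_0=\{1,n\}\cup\{j:|u_j|>g^{-1/2}\}$ has $O(g)$ elements. Among the shells $\{j:ib<\operatorname{dist}(j,E_0)\le(i+1)b\}$, $0\le i<g$, choose one on which $u$ has squared norm at most $\|u\|^2/g$. Put
$$E=\{j:\operatorname{dist}(j,E_0)\le ib\},\qquad J=\{j\in\operatorname{supp}u:\operatorname{dist}(j,E_0)>(i+1)b\}.$$
Then $E$ is thin, $J\subseteq E'$ and $\|u_J\|_\infty\to0$. The set $E$ and the shell together have $O(g^2b)=o(s_0)$ elements, so they carry $l_1$ mass $o(\sqrt{s_0})$.

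The *type* of a cluster of $J$ is the number of its points in $S$, capped at $m_0$. Let $u^m$ be the restriction of $u$ to the clusters of type $m$, and let $n_m$ be the number of points of $S$ in them. Let $N_0$ be the number of clusters of type $0$. Define
$$\nu_0=\lim\frac{N_0}{s_0},\qquad\nu_m=\frac\varepsilon{m_0^2}+\lim\frac{n_m}{ms_0},\qquad t_m=\lim\|u^m\|_r\quad(1\le m\le m_0).$$
Let $M=\{m\ge1:t_m>0\}$ and $d_m=\sqrt{\nu_mQ_m}$. Then $\sum_Mm\nu_m\le\gamma'+\varepsilon$, and for $m\ge1$ there are eventually at most $\nu_ms_0$ clusters of type $m$. Types $m\geq1$ outside $M$ carry $l_2$ mass $o(1)$ and $l_1$ mass $o(\sqrt{s_0})$.

By (F2), the variances of the clusters add up to the variance of their sum, up to $o(1)$. Apply the definition of $Q$ to each cluster, followed by Cauchy–Schwarz and the choice of $m_0$. This gives
$$D_S(u)\le\big((1+\varepsilon)^{1/2}\,t\cdot d+o(1)\big)\sqrt{s_0}.$$
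We claim that
$$\theta:=\max\big(1,\ \lim\langle y,Xu\rangle/k\big)\le(1+\varepsilon)^{3/2}\,t\cdot d.\tag{7}$$
If $\|y\|^2=k$, this follows from (6). Otherwise $\|u\|_1=T\sqrt{s_0}$ by (5), and $\|u_S\|_1\ge T\sqrt{s_0}/2$ because $D_S(u)\ge0$. Consequently
$$T/2\le\sum_M\sqrt{m\nu_m}\,t_m/\sqrt\lambda\le t\cdot d/\sqrt\lambda .$$
Thus $t\cdot d\ge1$, and (6) again gives (7). In particular $M$ is nonempty.

*2) The limiting law.* Choose one index $j$ in each cluster of type $0$. Let $v$ have entries $-\operatorname{sign}(u_j)/\sqrt{s_0}$ at these indices and vanish elsewhere. Consider the empirical law, over the rows, of
$$\big(Xu_E,\ Xu^0,\ Xv,\ (Xu^m/t_m)_{m\in M}\big).$$
Its second moments are bounded by Lemma 3.3. Let $\mu$ be a weak limit, with coordinates $(Z,Z',Y,W)$, and put $U=Z+Z'+t\cdot W$.

The omitted parts of $u$ change $Xu$ by $o(\sqrt k)$ in norm. Expectations of continuous functions of linear growth pass to the limit. So (4) and (5) give
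$$E_\mu\psi(U)^2\le1,\qquad E_\mu U\psi(U)\le\theta,\qquad E_\mu Y\psi(U)=(1+\varepsilon)\nu_0.\tag{8}$$

By (F2) and (F3), the law of $(\xi\cdot u^0,\xi\cdot v,(\xi\cdot u^m/t_m)_{m\in M})$ tends to a Gaussian law $P_\infty$. Under $P_\infty$, the vector $W$ is standard and independent of $(Z',Y)$, and $Y\sim N(0,\nu_0)$.

Apply Lemma 3.6 to the clusters with types in $M\cup\{0\}$ and pass to the limit. By Jensen's inequality,
$$\int\phi\,d\mu-\log\int e^\phi\,d(\mu_Z\otimes P_\infty)\le\tfrac12(\nu_0+\nu(M))$$
for all bounded continuous $\phi$. The same argument applies to the clusters with types in any $B\subseteq M$. The Donsker–Varadhan formula for relative entropy now gives
$$2\,\mathrm{KL}(\mu\,\|\,\mu_Z\otimes P_\infty)\le\nu_0+\nu(M),\qquad2\,\mathrm{KL}(\mu_{W_B}\|N(0,I))\le\nu(B).\tag{9}$$

Let $C=E_\mu WW^T$. It is positive definite, since $\mu_W$ has a density. Write $p_C$ for the density of $N(0,C)$. Testing the second inequality in (9) with $\log(p_{C_B}/p_I)$ shows that $C$ satisfies (1).

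*3) Removing the clusters of type $0$.* Let $\sigma^2=t^TCt$. Let $q(x)$ be the probability density proportional to $e^{-x\psi(x)/(2\theta)}$. Its normalizing constant is at most
$$\sqrt{2\pi\theta}+4\theta/\tau\le\sqrt{2\pi}(1+\varepsilon)\theta .$$
Define $\phi$ by
$$e^\phi=\frac{p_C(W)}{p_I(W)\,p_{\sigma^2}(t\cdot W)}\;q(U)\,\exp\Big(Y\psi(U)-\frac{\nu_0}2\psi(U)^2\Big).$$
This function has integral one under $\mu_Z\otimes P_\infty$. Indeed, fix $(Z,Z',Y)$ and integrate over $W$. The first factor turns the law of $t\cdot W$, and hence that of $U$, into Lebesgue measure. For each fixed value of $U$, the last factor then has mean one in $Y$.

It follows that $E_\mu\phi\le\mathrm{KL}(\mu\|\mu_Z\otimes P_\infty)$. On the other hand, (8) gives
$$2E_\mu\phi\ge H(C)+\log\frac{\sigma^2}{(1+\varepsilon)^2\theta^2}+\nu_0 .$$
The term $\nu_0$ cancels against the one in (9). By (7) and Cauchy–Schwarz, $\theta^2\le(1+\varepsilon)^3\sigma^2\,d^TC^{-1}d$. Therefore
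$$H(C)-\log\big((1+\varepsilon)^5d^TC^{-1}d\big)\le\nu(M).$$
Apply Lemma 3.7 with the vector $(1+\varepsilon)^{5/2}d$. It yields a matrix that satisfies (1) and (2) for the weights $(1+\varepsilon)^5\nu$. Hence $\gamma\le(1+\varepsilon)^5(\gamma'+\varepsilon)$, contrary to the choice of $\varepsilon$. ■

### D. Failure above the threshold

Here $\lambda=0$ is allowed. We construct an approximate null vector and then correct it. Let $B_p$ denote the unit ball of $l_p$.

**Lemma 3.9:** Let $\mathcal P=\sqrt L\,B_2^k\cap B_\infty^k$. W.h.p., $(8R)^{-1}\mathcal P\subseteq XB_1^n$.

*Proof:* Put $a=1/(4R)$. It suffices to show that $\|X^Ty\|_\infty>a/2$ whenever $\max_{x\in\mathcal P}\langle x,y\rangle=1$. Such a $y$ has $\|y\|\le1$. Fix it, and let $x$ attain the maximum.

Let $\zeta_1,\dots,\zeta_k$ be independent copies of $\xi_0$. The density $\varrho=\prod_i(1+ax_i\zeta_i)$ satisfies $E\varrho\langle y,\zeta\rangle=a$ and $E\varrho^2\le e^{L/16}$. For $A=(|\langle y,\zeta\rangle|-a/2)_+$, Cauchy–Schwarz gives
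$$a/2\le E\varrho A\le e^{L/32}(EA\cdot EA^3)^{1/4}.$$
Since $EA^3\le K$, we get $EA\ge ce^{-L/8}$.

Each column of $X$ is within $k\beta(n)$ of $\zeta$ in total variation. Thus
$$G(y)=\frac1n\sum_j\big(|(X^Ty)_j|-a/2\big)_+$$
has mean at least $ce^{-L/8}$. By (F1), it falls below half its mean with probability at most $2\exp(-cne^{-L/4})=2\exp(-cke^{3L/4})$.

By (F1) and nets, the operator norm of $X$ is w.h.p. at most $K\sqrt n$, and then $G$ is $K$-Lipschitz. A net of mesh $c'e^{-L/8}$ in the set of admissible $y$ has $e^{O(kL)}$ points. A union bound shows that w.h.p. $G(y)>0$ for all these $y$. ■

**Lemma 3.10:** Let $\nu_m>0$ and $C$ satisfy (1) on a finite index set. Fix finitely supported vectors $a_m$ with $\|a_m\|_r=1$ and a vector $t\ne0$. Put $\eta^2=t^TCt$ and $N_m=\lceil\nu_ms_0\rceil$. W.h.p. one can place $N_m$ translates of each $a_m$ in $[n]$, all with disjoint supports, so that their sum $u$ with coefficients $t_m/\sqrt{N_m}$ satisfies
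$$\sum_i(Xu)_i^4\le5\eta^4k .$$

*Proof:* Create $N_m$ slots of type $m$, and let $N=\sum N_m$. Give each slot $p\asymp n/(gN)$ possible positions. Choose all these positions in $\{1,n\}'$, with the corresponding supports more than $g$ apart. Then $\log p=(1+o(1))L$. By (3) we may take the rows to be i.i.d.

A choice $\sigma\in[p]^N$ defines $u(\sigma)$. Let the $m$th coordinate of $W_i(\sigma)$ be the inner product of row $i$ with $N_m^{-1/2}$ times the sum of the chosen translates of type $m$. Then $(Xu(\sigma))_i=t\cdot W_i(\sigma)$. For a set $T$ of slots, let $W_i^T$ be the partial sum over $T$, and let $\alpha_m$ be the fraction of slots of type $m$ that lie in $T$. Put $Y=\min_\sigma\sum_i(t\cdot W_i(\sigma))^4$.

*1) Gaussian entropies.* Let $G$ be standard Gaussian and $\Phi=p_C/p_I$. For a function $\phi$, write $\phi_\alpha(x)=E\phi(x+\sqrt{1-\alpha}\,G)$, with coordinatewise products. Identify $\alpha$ with a diagonal matrix. Then $\Phi_\alpha(\sqrt\alpha\,\cdot)$ is the density of $N(0,I+\sqrt\alpha(C-I)\sqrt\alpha)$ relative to $N(0,I)$. Hence
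$$\mathcal I(\alpha):=E(\Phi_\alpha\log\Phi_\alpha)(\sqrt\alpha G)=\tfrac12\big[\operatorname{tr}\alpha(C-I)-\log\det(I+\alpha(C-I))\big].$$
The determinant is affine in each $\alpha_m$, so $\mathcal I$ is separately convex. At the vertices of the unit cube, (1) says that $2\mathcal I(\alpha)\le\alpha\cdot\nu$. This inequality therefore holds on the whole cube, and
$$|T|\log p\ge k\,\mathcal I(\alpha)-o(k)\quad\text{uniformly in }T.\tag{10}$$

Fix $\delta\in(0,1/10)$. Let $\phi=\min(\Phi,\kappa)$ and $z=E\phi(G)$. Superadditivity of $x\log x$ and Jensen's inequality give
$$E\big(\phi_\alpha\log(\phi_\alpha+\delta)\big)(\sqrt\alpha G)\le\mathcal I(\alpha)+\delta-(1-z)\log(1-z).$$
Take $\kappa$ so large that $z\ge e^{-\delta}$ and the left side is at most $z(\mathcal I(\alpha)+2\delta)$ for all $\alpha$.

*2) Second moment.* Let $\mathcal E_\sigma$ be the event that $\sum_i(t\cdot W_i(\sigma))^4\le4\eta^4k$ and
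$$\sum_i\log\big(\phi_\alpha(W_i^T(\sigma))+\delta\big)\le k(\mathcal I(\alpha)+3\delta)\quad\text{for all }T.\tag{11}$$
Put $\mathcal Z=\sum_\sigma1_{\mathcal E_\sigma}\prod_i\phi(W_i(\sigma))$.

By (F2) and (F3), partial sums over disjoint sets of positions are asymptotically independent Gaussians. The function $\phi_\alpha(x)$ is bounded and jointly continuous in $(\alpha,x)$. Arguing along subsequences, the limits below are therefore uniform in $\sigma$ and $T$.

Tilt each row by the density $\phi(W_i)/E\phi(W_i)$. Each summand in (11) is then bounded and has mean at most $\mathcal I(\alpha)+2\delta+o(1)$. Hoeffding's inequality handles all $2^N=e^{o(k)}$ constraints at once. The tilted mean of $(t\cdot W_i)^4$ is at most $3\eta^4/z+o(1)$, and its variance is bounded. So $\mathcal E_\sigma$ has tilted probability tending to one, and
$$E\mathcal Z\ge p^Ne^{-\delta k-o(k)}.$$

At most $p^{2N-|T|}$ pairs $\sigma,\sigma'$ agree exactly on $T$. By (11), each contributes to $E\mathcal Z^2$ at most
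$$e^{k(\mathcal I(\alpha)+3\delta)}\Big(E\frac{\phi(W_1(\sigma))\phi(W_1(\sigma'))}{\phi_\alpha(W_1^T(\sigma))+\delta}\Big)^k .$$
The inner expectation is $E[\phi_\alpha^2/(\phi_\alpha+\delta)](\sqrt\alpha G)+o(1)\le1+o(1)$. By (10), $E\mathcal Z^2\le p^{2N}e^{3\delta k+o(k)}$. Hence $P(\mathcal Z>0)\ge e^{-5\delta k-o(k)}$. Since $\delta$ is arbitrary,
$$P(Y\le4\eta^4k)\ge e^{-o(k)}.\tag{12}$$

*3) Concentration.* Let $Y^{(i)}$ be the minimum with row $i$ omitted, attained at $\sigma^{(i)}$. Then
$$0\le Y-Y^{(i)}\le(t\cdot W_i(\sigma^{(i)}))^4 .$$
By (F1), the right side has second moment at most $K$ given the other rows.

Let $\mathcal F_i$ be generated by the first $i$ rows. The martingale differences of $Y$ are $\Delta_i-E[\Delta_i|\mathcal F_{i-1}]$, where $\Delta_i=E[Y-Y^{(i)}|\mathcal F_i]\ge0$ and $E[\Delta_i^2|\mathcal F_{i-1}]\le K$. Thus $\operatorname{Var}Y\le Kk$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ also gives
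$$P(Y\le EY-xk)\le e^{-x^2k/(2K)}.$$
Comparison with (12) shows that $EY\le(4\eta^4+o(1))k$. Chebyshev's inequality finishes the proof. ■

**Proposition 3.11:** If $\gamma''>\gamma$, then w.h.p. $s^*<\gamma''s_0$.

*Proof:* We first choose $M,\nu,C$ satisfying (1) with $\sum m\nu_m<\gamma''$, together with vectors $a_m$ and sets $S_m$, such that $\|a_m\|_r=1$, $|S_m|\le m$ and
$$F:=d^TC^{-1}d>1,\quad\text{where now }d_m=\sqrt{\nu_m}\,D_{S_m}(a_m)>0.$$
If $\lambda>0$, take a nearly optimal point in Definition 3.1, enlarge $\nu$ slightly, and take near maximizers for the $Q_m$.

If $\hat r(\omega)=0$, the vector $(\cos\omega j)_{j\le m}$ has $l_1$ norm at least $m/2-O(1)$. Its variance is at most $E|\sum_{j\le m}e^{i\omega j}\xi_j|^2=o(m)$. Let $a_m$ be its normalization. For large $m$, take $M=\{m\}$, $S_m=[m]$, $C=1$ and $\nu_m=2/\|a_m\|_1^2$.

Put $t=C^{-1}d/\sqrt F$, so that $t^TCt=1$ and $t\cdot d=\sqrt F$. For small $\eta>0$, adjoin an index $0$ with
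$$a_0=e_1,\qquad S_0=\emptyset,\qquad t_0=\eta,\qquad\nu_0=\eta^{-2}.$$
Let $W\sim N(0,C)$ and $W_0=G-\eta^{-1}t\cdot W$, where $G$ is an independent standard normal variable. Let $\tilde C$ be the covariance of $(W_0,W)$. For $B\subseteq M$,
$$H(\tilde C_{B\cup\{0\}})=H(C_B)+\eta^{-2}-\log\operatorname{Var}(W_0|W_B)\le\nu(B)+\nu_0 .$$
So $\tilde C$ satisfies (1). Moreover $t_0W_0+t\cdot W=\eta G$ has variance $\eta^2$.

Let $u$ be given by Lemma 3.10, and let $S$ be the union of the chosen translates of the sets $S_m$ (we may assume $S_m\subseteq\operatorname{supp}a_m$). For large $n$ we have $|S|\le\gamma''s_0$ and
$$D_S(u)\ge(\sqrt F-1-o(1))\sqrt{s_0}.$$
The fourth-moment bound gives $\|Xu\|\le5^{1/4}\eta\sqrt k$. It also gives $\|Xu\|_\infty\le\eta(5k)^{1/4}$, which is $o(\sqrt{s_0})$ because $k\gg L^2$. Thus $Xu\in3\eta\sqrt{s_0}\,\mathcal P$.

By Lemma 3.9, there is $w$ with $Xw=Xu$ and $\|w\|_1\le24R\eta\sqrt{s_0}$. If $24R\eta<\sqrt F-1$, the null vector $u-w$ satisfies $D_S(u-w)\ge D_S(u)-\|w\|_1>0$. ■

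## IV. THE EFFECT OF AVERAGING

### A. When the constant is $2e$

**Proposition 4.1:** Let $\lambda>0$. For every $\theta>0$,
$$\gamma\ge\theta\,\inf_{m\ge1}\frac m{1+(e^\theta-1)Q_m}.\tag{13}$$
Moreover, $\gamma=1/e$ if and only if
$$1+(e-1)Q_m\le em\quad\text{for all }m.\tag{14}$$

*Proof:* Let $(\nu,C)$ satisfy (1) and (2), and put $q=\sum\nu_mQ_m$. By (2), $C$ has an eigenvalue $x\le q$. The tangent to $h$ at $e^{-\theta}$ gives
$$\nu(M)\ge h(x)\ge\theta-(e^\theta-1)q .$$
This proves (13). Taking $\theta=1$ shows that (14) implies $\gamma=1/e$.

For the converse, note that if $q<1$, the matrix $C=I-(1-q)dd^T/q$ satisfies (2), and
$$H(C_B)=h\big(1-(1-q)\varphi_B\big),\qquad\varphi_B=\|d_B\|^2/q.\tag{15}$$
Suppose (14) fails at $m$, so that $m\ge2$. For small $\delta>0$, take $M=\{1,m\}$ and
$$\nu_m=\delta,\qquad q=e^{-1+\delta(Q_m-1)},\qquad\nu_1=q-\delta Q_m .$$
Then $\nu(M)=h(q)=H(C)$. For $B=\{m\}$, (15) is $O(\delta^2)\le\nu_m$. For $B=\{1\}$, it equals
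$$h(q)-(e-1)^2Q_m\delta+O(\delta^2)\le h(q)-\delta=\nu_1 .$$
So (1) holds, while
$$\nu_1+m\nu_m=\frac1e+\frac\delta e\big(em-1-(e-1)Q_m\big)+O(\delta^2)<\frac1e .$$
Hence $\gamma<1/e$. ■

**Corollary 4.2:** Let $c_t=\operatorname{Cov}(f(V_0),f(V_t))$, $\sigma_\infty^2=\sum_{t\in\mathbb Z}c_t$ and $\Gamma=\sum_{t\ge1}t|c_t|$. If $\sigma_\infty^2>0$, then $2/\gamma=2e$ for every
$$l\ge4e\,\Gamma/\sigma_\infty^2 .$$
If $\sigma_\infty^2=0$, then $\gamma=0$ for every $l$ with $v_l>0$.

*Proof:* We have $v_l\ge l\sigma_\infty^2-2\Gamma$ and $v_l\sum_{j\ge1}|r(j)|\le\sum_{t\geq1}\min(t,l)|c_t|\le\Gamma$. For the stated $l$, it follows that
$$\lambda\ge1-2\Gamma/v_l\ge(2e-2)/(2e-1).$$
Now $Q_1=1$ and $Q_m\le m/\lambda$ give (14). The last assertion follows from $\hat r(0)=l\sigma_\infty^2/v_l$. ■

*Remark:* The increments of the simple random walk on a triangle with vertices $0,1,3$ form an irreducible aperiodic chain on $\{\pm1,\pm2,\pm3\}$ with $\sigma_\infty^2=0$. For this chain no constant $C_1$ works, whatever the fixed value of $l$. So Theorem 3.9 of [1] does need a nondegeneracy hypothesis, and $\lambda>0$ is the necessary and sufficient one.

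### B. Two-state chains

**Corollary 4.3:** Let $r(j)=\rho^{|j|}$ with $|\rho|<1$, as for a two-state chain with second eigenvalue $\rho$ and $l=1$. Then $\gamma=1/e$ if and only if $|\rho|\le1/(2e-1)$. If $|\rho|\ge2/5$, then
$$\gamma=x\log(1/x),\qquad x=\frac{2|\rho|}{1+|\rho|}.$$

*Proof:* Alternating signs reduces the problem to $\rho\ge0$. Put $a=(1+\rho)/(1-\rho)$, so that $x=1-1/a$. We first show that $Q_m=1+(m-1)a$.

Given $S=\{j_1<\dots<j_m\}$ and signs $\sigma_i$, let $w$ be supported in $S$ with $p_j:=\operatorname{Cov}(\xi\cdot w,\xi_j)$ equal to $\sigma_i$ at $j=j_i$. With $\rho_i=\rho^{j_{i+1}-j_i}$, inversion of the covariance matrix gives
$$\|w\|_r^2=1+\sum_{i<m}\frac{(\sigma_{i+1}-\rho_i\sigma_i)^2}{1-\rho_i^2}\le1+(m-1)a .$$
Equality holds for consecutive sites with alternating signs.

Off $S$ we have $(1+\rho^2)p_j=\rho(p_{j-1}+p_{j+1})$, and $p_j\to0$ at infinity. Hence $|p_j|\le1$ everywhere. For $u$ with signs $\sigma$ on $S$, this gives $D_S(u)\le\sum u_jp_j\le\|u\|_r\|w\|_r$. Conversely, $D_S(w)\ge\sum w_jp_j=\|w\|_r^2$. This proves the formula for $Q_m$.

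Condition (14) now reads $a\le e/(e-1)$, which is the first assertion. Since $1+(1/x-1)Q_m=m/x$, inequality (13) with $e^\theta=1/x$ gives $\gamma\ge x\log(1/x)$.

If $\rho\ge2/5$, then $a\ge7/3$. Using $h(x)\le(1-x)^2/(2x)$, we get $x/h(x)\ge2(a-1)^2\ge Q_2$. We can therefore choose weights on $\{m,m+1\}$ for some $m\ge2$, omitting a zero weight, with $\nu(M)=h(x)$ and $q=x$.

Use the matrix in (15). Because $Q_{m+1}\le2Q_m$, a singleton $B$ with $\nu(B)=\vartheta h(x)$ has $\varphi_B\le2\vartheta/(1+\vartheta)\le\sqrt\vartheta$. The power series of $h(1-\cdot)$ gives $H(C_B)\le\varphi_B^2h(x)\le\nu(B)$. So (1) holds, and $\sum m\nu_m=x(h(x)+1-x)=x\log(1/x)$. ■

For example, a two-state chain with $\rho=0.9$ has threshold constant $2/\gamma\approx39.0$ without averaging. By Corollary 4.2, averaging over any $l\ge52$ samples lowers it to exactly $2e\approx5.44$. The unaveraged constant tends to infinity as $|\rho|\to1$.

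## V. CONCLUDING REMARKS

In the range $\log n\ll s\ll n$, the number of rows needed for uniform recovery depends, to first order, only on the autocorrelation of the averaged input. Averaging reduces this number whenever (14) fails for the raw input and the asymptotic variance is positive. It brings no first-order gain once (14) holds. These statements count rows, each of which uses $nl$ samples of the chain.

Theorem 3.2 gives no rate for the convergence in probability. It does not cover unbounded inputs, $s=O(\log n)$, or $s$ proportional to $n$.
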